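# UNIFORM HÖLDER STABILITY IN HIGHER CODIMENSION FOR SEMI-ALGEBRAIC COMPACT PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a polynomial of degree at most $d$ over a fixed nonempty compact semi-algebraic set $S\subset\mathbb R^n$, taking its coefficients as parameters. No constraint qualification is imposed. Let $0\le k\le d-1$ and $\mu=2\lfloor k/2\rfloor+2$. Outside a closed semi-algebraic set of parameters of codimension at least $k+1$, we prove two locally uniform estimates: the $\epsilon$-minimizers lie in $k+1$ balls of radius $O(\epsilon^{1/\mu})$, and every connected set of $\epsilon$-critical points has diameter $O(\epsilon^{1/(k+1)})$. At these parameters a global growth condition of order $\mu$ holds, and the global solution map and the critical point map are Hölder stable of degrees $1/(\mu-1)$ and $1/(k+1)$. The case $k=0$ recovers the known generic quadratic growth. The exponents are optimal for every $S$ of positive dimension if $k\le d-2$, and for a parabolic arc if $k=d-1$. For $k\ge d$ and $n\ge2$ there are no exponents independent of $S$. For a semi-algebraic family of uniformly bounded compact programs with at most $k\le d-1$ parameters, one generic perturbation of degree at most $d$ yields the two estimates for all members, with a common constant.

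*2020 Mathematics Subject Classification.* 90C31 · 90C23 · 49J53 · 14P10.

*Key words and phrases.* Semi-algebraic programs · Genericity · Hölder stability · Growth conditions · Karush-Kuhn-Tucker points · Łojasiewicz inequality.

## 1. Introduction

A generic optimization problem is well behaved, but a family of problems usually cannot remain generic. A homotopy, or the lower level of a bilevel program, crosses the exceptional set, and one needs to know how much stability survives there.

Generic optimality conditions go back to Spingarn and Rockafellar [20] and, for convex semi-algebraic sets, to Bolte, Daniilidis and Lewis [4]. Lee and Phạm [14] fixed a compact set given by polynomial constraints and perturbed all coefficients of the objective. Their main theorem [14, Theorem 6.1] states that, on an open dense semi-algebraic set of parameters, the minimizer is unique, moves smoothly and satisfies a global quadratic growth condition. Regular closed sets are treated in [15]. Drusvyatskiy, Ioffe and Lewis [9] proved generic strong regularity of critical points and generic stable quadratic growth for all lower semicontinuous semi-algebraic functions. In these results the exceptional set is only shown to have codimension at least one. For $C^2$ semi-algebraic families, Bolte et al. [6] obtain the Morse property for an open dense set of members after a generic linear perturbation, and they show that it cannot be expected for all members.

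At an arbitrary parameter the known estimates are far weaker. For $l$ constraints of degree at most $d$, the Hölder exponent of the solution map in [14, Theorem 3.1] is $1/((d+1)(3d)^{n+l})$. Related bounds are given in [16], and the Łojasiewicz exponent $(8d)^{2(n+7)}$ of [2] does not depend on $l$. Exponential dependence on $n$ is unavoidable for Łojasiewicz exponents [12].

For smooth data, the range between these two extremes belongs to singularity theory; see [1], [7] for maximum functions, and [11] for one-parameter programs with generic constraints. The closest predecessor of our uniform estimates is the work of Nekhoroshev [18]. It gives lower bounds for gradients of smooth functions that persist under perturbation, with an associated stratification of jets. We claim no novelty in the smooth unconstrained case. Our subject is a constraint set that is fixed and may have arbitrary singularities.

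Let $n,d\ge1$ and $N:=\binom{n+d}{d}$. For $u\in\mathbb R^N$ put $f_u(x):=\sum_{|\alpha|\le d}u_\alpha x^\alpha$. Given a nonempty compact semi-algebraic set $S\subset\mathbb R^n$, consider the problem

$$\text{minimize } f_u(x)\quad\text{subject to}\quad x\in S. \tag{1}$$

Its optimal value is $\phi(u)$ and its solution set is $Sol(u)$. A point $x\in S$ is an *$\epsilon$-minimizer* if $f_u(x)\le\phi(u)+\epsilon$. It is *$\epsilon$-critical* if $\operatorname{dist}(0,\nabla f_u(x)+N_S(x))\le\epsilon$, where $N_S$ is the limiting normal cone. The $0$-critical points form the set $Crit(u)$. Fix $0\le k\le d-1$ and put

$$\mu:=2\lfloor k/2\rfloor+2 .$$

Our main result, Theorem 7.1, holds outside a closed semi-algebraic set of codimension at least $k+1$.

First, locally uniformly in $u$, the $\epsilon$-minimizers lie in $k+1$ balls of radius $c\epsilon^{1/\mu}$, and connected sets of $\epsilon$-critical points have diameter at most $c\epsilon^{1/(k+1)}$. Both estimates come from one inequality for $k+2$ points (Theorem 3.1), together with a parity argument when $k$ is odd.

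Second, at each such parameter the minimizers $a_1,\dots,a_m$ carry odd integers $q_i$ such that

$$q_1+\dots+q_m\le k+1,\qquad f_u(x)-\phi(u)\ge c\min_i\|x-a_i\|^{q_i+1}\quad(x\in S).$$

The maps $Sol$ and $Crit$ are Hölder stable there of degrees $1/(\mu-1)$ and $1/(k+1)$. For $k=0$ this is the uniqueness and quadratic growth of [14]. For $k=1$ it shows that, when $d\ge2$, quadratic growth can fail only in codimension at least two.

Finally, the exponents are optimal (Theorem 7.2), and the range $k\le d-1$ cannot be enlarged (Remark 7.1).

**Remark 1.1.** (i) The exponents do not depend on $n$, on the number or degrees of the constraints, or on the singularities of $S$. The proofs also allow the constraint set and an additional objective term to depend on $p\le k$ further parameters. The codimension then becomes $k+1-p$.

(ii) We do not improve the worst-case exponents on the exceptional set, and our constants are not explicit. The smoothness and second-order assertions of [14, Theorem 6.1] can fail on hypersurfaces and are not extended.

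Section 2 collects the tools and fixes the setting. Section 3 proves the basic inequality. Sections 4, 5 and 6 treat the solution map, the optimal value function and the Karush-Kuhn-Tucker map. Section 7 contains the main theorem and its sharpness.

## 2. Preliminaries

### 2.1. Semi-algebraic geometry

We use the following standard facts [3, 8].

**(S1)** Sets defined by first-order formulas in semi-algebraic data are semi-algebraic. A semi-algebraic function on $(0,t_0)$ has a limit in $[-\infty,+\infty]$ as $t\to0^+$.

**(S2)** The domain of a semi-algebraic map has a finite cylindrical decomposition into analytic cells on which the map is analytic. It can be chosen compatible with finitely many given semi-algebraic sets. In particular, the members of a semi-algebraic family have boundedly many connected components. Also, a positive semi-algebraic function on a nonempty open set is bounded away from zero on some ball.

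**(S3)** A semi-algebraic set-valued map with nonempty values has a semi-algebraic selection.

**(S4)** Semi-algebraic maps do not raise dimension, and they preserve it if their fibers are finite. If $A\neq\emptyset$ is semi-algebraic, then $\dim(\overline A\setminus A)<\dim A$. Hence, for a nonempty semi-algebraic $Z\subset\mathbb R^e\times(0,\infty)$, the closed set $Z_0:=\{z\mid (z,0)\in\overline Z\}$ satisfies $\dim Z_0<\dim Z$.

The next lemma is familiar from stratification theory (compare [17]).

**Lemma 2.1.** *Let $\Omega\subset\mathbb R^e$ be nonempty, open and semi-algebraic, and let $a\colon\Omega\times(0,t_0)\to\mathbb R^m$ be semi-algebraic. For all $z\in\Omega$ outside a semi-algebraic set of dimension less than $e$, the following hold.*

(i) *For all small $t$, the map $a$ is $C^1$ and $D_za$ has constant rank near $(z,t)$.*

(ii) *If $a_0:=\lim_{t\to0^+}a(\cdot,t)$ exists in $\mathbb R^m$ at every point of $\Omega$, then $D_za(z,t)\to Da_0(z)$ as $t\to0^+$.*

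*Proof.* (i) By (S2), the set $E$ of points $(z,t)$ at which the stated property fails has dimension at most $e$. It suffices to take $z\notin E_0$.

(ii) Discard also the points near which $a_0$ is not $C^1$. We may assume that $m=1$ and, after subtracting $a_0$, that $a_0=0$. By (S1), $\partial a/\partial z_i(z,t)$ has a limit $\lambda_i(z)\in[-\infty,+\infty]$. Suppose that $\lambda_i\ne0$ on a set of dimension $e$. After a change of sign, (S2) gives a ball on which $\lambda_i>\gamma>0$. A second use of (S2) gives a smaller ball and $t_1>0$ such that $a$ is $C^1$ and $\partial a/\partial z_i>\gamma$ for $z$ in this ball and $t<t_1$. Then $a(z+\sigma e_i,t)-a(z,t)\ge\gamma\sigma$ for a fixed small $\sigma>0$ and all $t<t_1$. This contradicts $a_0=0$. □

**Lemma 2.2.** *Let $X$ be a compact semi-algebraic set and let $r\colon X\to[0,+\infty]$ be lower semicontinuous and semi-algebraic.*

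(i) *For $0\le\epsilon<\infty$, each connected component of $\{r\le\epsilon\}$ contains a local minimizer of $r$.*

(ii) *There is $\epsilon_0>0$ such that, for $0\le\epsilon\le\epsilon_0$, each such component contains a zero of $r$.*

*Proof.* The components are compact and finite in number. So a minimizer of $r$ on one of them is a local minimizer on $X$, which proves (i). The finite local minimum values of $r$ form a semi-algebraic set. This set is countable, since each of its elements is the minimum of $r$ on a rational ball, and hence it is finite. Take $\epsilon_0$ smaller than all its positive elements. □

### 2.2. Subdifferentials and Hölder stability

Let $G$ be continuous on a compact set $X\subset\mathbb R^n$. The *Fréchet subdifferential* $\hat\partial G(x)$ at $x\in X$ consists of the vectors $v$ such that
$$G(y)\ge G(x)+\langle v,y-x\rangle+o(\|y-x\|)\quad\text{for } y\in X.$$
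The *limiting subdifferential* $\partial G$ is the map whose graph is the closure of the graph of $\hat\partial G$. If a curve $x(\sigma)\in X$, $|\sigma|<\sigma_0$, and the function $G\circ x$ are differentiable at $0$, then

$$(G\circ x)'(0)=\langle v,x'(0)\rangle\qquad\text{for all } v\in\hat\partial G(x(0)). \tag{2}$$

This follows by using the definition for both signs of $\sigma$.

Let $\mathbb B$ be the closed unit ball. A set-valued map $\mathcal S\colon\mathbb R^N\rightrightarrows\mathbb R^n$ is *Hölder stable of degree $H$ at $u$* if, for some $c$,
$$\mathcal S(u')\subset\mathcal S(u)+c\|u'-u\|^H\mathbb B\quad\text{for all } u'\in\mathbb R^N.$$
This is the property of [14, Definition 2.3] at one point.

### 2.3. The family of problems

The following data are fixed in Sections 3–6:

- a nonempty semi-algebraic set $T$ of dimension $p$, and an integer $k$ with $p\le k\le d-1$;
- a semi-algebraic family $(S_\tau)_{\tau\in T}$ of nonempty compact subsets of a ball $R\mathbb B\subset\mathbb R^n$;
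- a semi-algebraic family of continuous functions $F_\tau\colon S_\tau\to\mathbb R$.

No continuity in $\tau$ is assumed. For $w=(\tau,u)\in T\times\mathbb R^N$ we put $F_w:=F_\tau+f_u$ on $S_\tau$, and

$$\phi(w):=\min_{S_\tau}F_w,\qquad r_w(x):=\operatorname{dist}(0,\partial F_w(x)),$$

$$Sol_\epsilon(w):=\{x\in S_\tau\mid F_w(x)\le\phi(w)+\epsilon\},\qquad Crit_\epsilon(w):=\{x\in S_\tau\mid r_w(x)\le\epsilon\}.$$

The index $\epsilon=0$ is omitted. The function $r_w$ is lower semicontinuous, and $\partial F_w=\partial F_\tau+\nabla f_u$. Problem (1) is the case where $T$ is a point and $F_\tau=0$.

Choose $L$ with $\|\nabla f_h\|\le L\|h\|$ on $R\mathbb B$ for all $h\in\mathbb R^N$. For $w=(\tau,u)$ we then have

$$r_w(x)\le L\|u'-u\|\qquad\text{if } x\in Crit(\tau,u'), \tag{3}$$

$$F_w(x)-\phi(w)\le L\|u'-u\|\,\|x-a\|\qquad\text{if } x\in Sol(\tau,u'),\ a\in Sol(w). \tag{4}$$

Indeed, the left side of (4) is at most $f_{u-u'}(x)-f_{u-u'}(a)$.

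We call a subset of $\mathbb R^N$ *thin* if it is closed, semi-algebraic and of dimension at most $N-(k+1-p)$. Finite unions of thin sets are thin.

## 3. An inequality for almost critical points

For $\mathbf x=(x_0,\dots,x_{k+1})\in(\mathbb R^n)^{k+2}$ put

$$\Pi(\mathbf x):=\min_i\prod_{j\ne i}\|x_i-x_j\|.$$

The next theorem says that $k+2$ well separated points cannot all be almost critical with almost equal values.

**Theorem 3.1.** *There is a thin set $\Sigma_1$ with the following property. For every compact $K\subset\mathbb R^N\setminus\Sigma_1$ there is $c>0$ such that*

$$\Pi(\mathbf x)\le c\,\max_{i,j}\big\{r_w(x_i),\ |F_w(x_i)-F_w(x_j)|\big\} \tag{5}$$

*for all $w\in T\times K$ and all $x_0,\dots,x_{k+1}\in S_\tau$.*

*Proof.* For $t>0$, call $(\tau,u,\mathbf x)$ a *$t$-configuration* if the $x_i$ are distinct points of $S_\tau$ and, with $w=(\tau,u)$, for every $i$:

- $\hat\partial F_w(x_i)$ contains a vector $v_i$ with $\|v_i\|\le t$;
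- $|F_w(x_i)-F_w(x_0)|\le t$.

Define

$$\beta(\bar u,t):=\min\Big\{1,\ \inf\Big(\|u-\bar u\|+\frac t{\Pi(\mathbf x)}\Big)\Big\},$$

where the infimum is over all $t$-configurations. The set $\Sigma:=\{\bar u\mid\lim_{t\to0^+}\beta(\bar u,t)=0\}$ is semi-algebraic. Let $\Sigma_1$ be its closure.

*Step 1: the inequality.* Suppose that (5) fails on $K$ for every $c$. Then there are $w_\nu=(\tau_\nu,u_\nu)$ and $\mathbf x^\nu$ for which the maximum in (5) is less than $t_\nu:=\Pi(\mathbf x^\nu)/\nu$. We may assume that $u_\nu\to\bar u\in K$. Since $\Pi\le(2R)^{k+1}$, we have $t_\nu\to0$.

By the definition of $\partial F_{w_\nu}$ and the continuity of $F_{w_\nu}$, a small move of $\mathbf x^\nu$ gives a $t_\nu$-configuration with $\Pi\ge\Pi(\mathbf x^\nu)/2$. So $\beta(\bar u,t_\nu)\le\|u_\nu-\bar u\|+2/\nu\to0$. By (S1), $\bar u\in\Sigma$, a contradiction.

*Step 2: a family of configurations.* It remains to prove that $e:=\dim\Sigma\le N-k-1+p$. As $N\ge k+2$, we may assume that $e\ge1$. Take a semi-algebraic $C^1$ immersion $\theta\colon\Omega\to\Sigma$, with $\Omega$ an open ball in $\mathbb R^e$. After shrinking $\Omega$, (S2) gives $t_0>0$ such that $\beta(\theta(z),t)<1$ on $\Omega\times(0,t_0)$.

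By (S3) there are $t$-configurations $(\tau,u,\mathbf x)(z,t)$, semi-algebraic in $(z,t)$, with
$$\|u-\theta(z)\|+t/\Pi(\mathbf x)<\beta(\theta(z),t)+t.$$
Thus, for each $z$,

$$u(z,t)\to\theta(z)\quad\text{and}\quad t/\Pi(\mathbf x(z,t))\to0\qquad\text{as } t\to0^+. \tag{6}$$

The maps $x_i$ and $\omega_i:=(F_w(x_i)-F_w(x_0))/t$ are bounded, so they have limits as $t\to0^+$. Apply Lemma 2.1 to $\tau$, $u$, $x_i$, $F_\tau(x_i)$ and $\omega_i$. We obtain a point $z$, fixed from now on, with these properties:

- for small $t$, all these maps are $C^1$ and $D_z\tau$ has constant rank near $(z,t)$;
- $D_zx_i$ and $D_z\omega_i$ stay bounded as $t\to0^+$;
- $D_zu\to D\theta(z)$.

Since $\tau$ takes values in $T$, the rank of $D_z\tau$ is at most $p$. So $W_t:=\ker D_z\tau(z,t)$ has dimension at least $e-p$.

*Step 3: differentiation.* Let $\zeta\in W_t$ and $h:=D_zu(z,t)\zeta$. By the constant rank theorem, $\zeta$ is the velocity of a $C^1$ curve through $z$ along which $\tau(\cdot,t)$ is constant. Apply (2) along this curve to $F_\tau$ and its subgradient $v_i-\nabla f_u(x_i)$. It shows that the derivative of $F_w(x_i)$ along the curve is $\langle v_i,D_zx_i\,\zeta\rangle+f_h(x_i)$. Therefore

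$$f_h(x_i)-f_h(x_0)=t\,D_z\omega_i\,\zeta-\langle v_i,D_zx_i\,\zeta\rangle+\langle v_0,D_zx_0\,\zeta\rangle=O(t)\|\zeta\|. \tag{7}$$

*Step 4: interpolation.* The polynomials

$$\Lambda_i(x):=\prod_{j\ne i}\frac{\langle x-x_j,\,x_i-x_j\rangle}{\|x_i-x_j\|^2}$$

have degree $k+1\le d$ and satisfy $\Lambda_i(x_j)=\delta_{ij}$. Their coefficients are $O(1/\Pi(\mathbf x))$, because the $x_j$ lie in $R\mathbb B$. Hence the subspace

$$H_t:=\{h'\in\mathbb R^N\mid f_{h'}(x_0)=\dots=f_{h'}(x_{k+1})\}$$

has dimension $N-k-1$. It contains the coefficient vector of $f_h-\sum_i(f_h(x_i)-f_h(x_0))\Lambda_i$. By (6) and (7), $\operatorname{dist}(h,H_t)=o(1)\|\zeta\|$ as $t\to0^+$, uniformly in $\zeta\in W_t$.

On the other hand, $D\theta(z)$ is injective, so $\|h\|\ge\gamma\|\zeta\|$ for some $\gamma>0$ and all small $t$. For small $t$, the linear map sending $\zeta\in W_t$ to the orthogonal projection of $h$ on $H_t$ is thus injective. This gives $e-p\le N-k-1$. □

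Note that $\Pi(\mathbf x)\ge\delta^{k+1}$ if the mutual distances of the $x_i$ are at least $\delta$.

## 4. The global solution map

For a nonzero linear form $\ell$ on $\mathbb R^n$, consider the semi-algebraic function of one variable

$$\psi_w(s):=\min\{F_w(x)\mid x\in S_\tau,\ \ell(x)=s\},\qquad s\in\ell(S_\tau).$$

Adding a polynomial $P\circ\ell$ of degree at most $d$ to $f_u$ adds $P$ to $\psi_w$. Our first lemma uses this to gain one order when $k$ is odd, in which case $\mu=k+1$.

**Lemma 4.1.** *Let $k$ be odd. There is a thin set $\Sigma_2$ such that, for every compact $K\subset\mathbb R^N\setminus\Sigma_2$, there is $c>0$ with*
$$(\operatorname{diam}A)^{\mu}\le c\,\epsilon$$
*whenever $w\in T\times K$, $\epsilon\ge0$, and $A$ is a connected subset of $Sol_\epsilon(w)$.*

*Proof.* *Step 1: the exceptional set.* Let $\ell$ be a coordinate function. Write $u=(\hat u,\pi)$, where $\pi\in\mathbb R^\mu$ lists the coefficients of $\ell,\dots,\ell^\mu$. Put $y:=(\tau,\hat u)$ and $P_\pi(s):=\sum_{j=1}^\mu\pi_js^j$. Then $\psi_w=\psi_y+P_\pi$, where $\psi_y$ corresponds to $\pi=0$.

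By (S2) there is a semi-algebraic family of finite sets $B_y\subset\ell(S_\tau)$, of bounded cardinality, with the following property. The components of $\ell(S_\tau)\setminus B_y$ are open intervals with endpoints in $B_y$, on each of which $\psi_y$ is $C^{\mu+1}$ and $\psi_y^{(\mu+1)}$ does not change sign.

Let $Z$ be the set of pairs $(u,\delta)$, $\delta>0$, for which there are $\tau\in T$, $s_*\in B_y$ and a sign such that $\psi_y+P_\pi$ is defined and takes a single value at the points

$$s_*\pm j\delta,\qquad j=1,\dots,\mu+1.$$

Given $(\tau,\hat u,\delta)$, only finitely many $\pi$ have this property. So $\dim Z\le p+N-\mu+1$, and $Z_0$ is thin by (S4). Let $\Sigma_2$ be the union of the sets $Z_0$ over the $n$ coordinate functions.

*Step 2: propagation of flatness.* Suppose that the estimate fails on $K$. Then there are $w_\nu\in T\times K$, numbers $\epsilon_\nu>0$ and connected sets $A_\nu\subset Sol_{\epsilon_\nu}(w_\nu)$ with $\epsilon_\nu=(\operatorname{diam}A_\nu)^\mu/\nu$. Passing to a subsequence, we may assume that $u_\nu\to\bar u\in K$ and that, for one coordinate function $\ell$, the interval $\ell(A_\nu)$ has length at least $\operatorname{diam}A_\nu/\sqrt n$.

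We drop the index $\nu$; the constants $C$ below do not depend on it. Since $\#B_y$ is bounded, $\ell(A)\setminus B_y$ contains a compact interval $I$ with
$$\eta:=\epsilon/|I|^\mu\to0.$$
The function $g:=\psi_w-\phi(w)$ is nonnegative, and $g\le\epsilon$ on $I$. Let $(s_-,s_+)$ be the component of $\ell(S_\tau)\setminus B_y$ that contains $I$. On it, $g^{(\mu+1)}=\psi_y^{(\mu+1)}$. We assume that this derivative is nonnegative. The other case is the mirror image, with $s_+$ in place of $s_-$.

Let $Q$ interpolate $g$ at the equidistant nodes $\min I=s_0<\dots<s_\mu=\max I$. For $s\in(s_-,s_0)$ there is $\xi\in(s_-,s_+)$ with

$$g(s)-Q(s)=\frac{g^{(\mu+1)}(\xi)}{(\mu+1)!}\prod_{j=0}^\mu(s-s_j)\le0,$$

because the product has an odd number of negative factors. Put $\lambda:=s_\mu-s_-$. Lagrange's formula gives $|Q|\le C\epsilon(\lambda/|I|)^\mu$ on $(s_-,s_\mu]$. Hence

$$0\le g\le C\eta\lambda^\mu\quad\text{on }(s_-,s_-+\lambda].$$

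*Step 3: correction of the parameter.* Put $\delta:=\eta^{1/(2\mu)}\lambda/(\mu+1)$. Then $\delta\to0$, as $\lambda\le2R$. For large $\nu$, the nodes $s_-+j\delta$, $1\le j\le\mu+1$, lie in $(s_-,s_-+\lambda]$, and $0\le g\le C\eta^{1/2}\delta^\mu$ at these nodes. The polynomial $Q_1$ of degree at most $\mu$ that interpolates $g$ there has coefficients $O(\eta^{1/2})$.

Subtracting $Q_1-Q_1(0)$ from $P_\pi$ produces a parameter $u'$ with $(u',\delta)\in Z$ and $u'-u\to0$. So $\bar u\in Z_0\subset\Sigma_2$, a contradiction. □

To compare different minimizers, call $w$ *$\ell$-degenerate* if $g:=\psi_w-\phi(w)$ has distinct zeros $s_1,\dots,s_m$, $m\le k+1$, carrying odd positive integers $q_i\le k+1$, such that:

- $q_1+\dots+q_m\ge k+2$;
- if $q_i>1$, then $g$ is defined and is $o(|s-s_i|^{q_i-1})$ on one side of $s_i$.

**Lemma 4.2.** *The parameters $u$ for which $(\tau,u)$ is $\ell$-degenerate for some $\tau\in T$ lie in a thin set.*

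*Proof.* Degeneracy is a semi-algebraic condition. Let $V\subset\mathbb R^N$ be the $(k+1)$-dimensional space of polynomials $P\circ\ell$ with $\deg P\le k+1$ and $P(0)=0$. By (S4), it suffices to show that each set $\{\tau\}\times(u+V)$ contains only finitely many degenerate points.

Otherwise there is an injective semi-algebraic curve $\sigma\mapsto P_\sigma$ of degenerate points. Let $\phi_\sigma$ be the optimal values, put $g_\sigma:=\psi_{(\tau,u)}+P_\sigma-\phi_\sigma$, and choose the zeros $s_i(\sigma)$ semi-algebraically. On a subinterval we may assume the following:

- $m$, the $q_i$ and the chosen sides are constant;
- $P_\sigma$, $\phi_\sigma$ and $s_i(\sigma)$ are $C^1$ in $\sigma$;
- each $s_i(\sigma)$ either is constant or stays in an open interval on which $\psi_{(\tau,u)}$ is smooth.

We claim that the polynomial $\dot g_\sigma:=\frac{d}{d\sigma}(P_\sigma-\phi_\sigma)$ has a zero of multiplicity at least $q_i$ at $s_i(\sigma)$. If $s_i$ is constant, every polynomial $g_\sigma-g_{\sigma'}$ has such a zero, and the claim follows. In the other case, $g_\sigma^{(j)}(s_i(\sigma))=0$ for $j\le q_i-1$. The same holds for $j=q_i$, because $q_i$ is odd and $g_\sigma\ge0$ on both sides of $s_i(\sigma)$. Differentiating the identities with $j\le q_i-1$ in $\sigma$ proves the claim.

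Thus $\dot g_\sigma$ has degree at most $k+1$ and at least $k+2$ zeros, counted with multiplicity. So it vanishes identically and $P_\sigma$ is constant, a contradiction. □

Let $\mathcal L$ consist of the linear forms $\sum_{i=1}^n j^{\,i-1}x_i$ with $j=1,\dots,n(k+1)^2$. A nonzero vector is annihilated by at most $n-1$ of them. Let $\Sigma_3$ be the union of the thin sets of Lemma 4.2 over $\ell\in\mathcal L$. Put $\Sigma_2:=\emptyset$ if $k$ is even, and define

$$\mathscr U_k:=\mathbb R^N\setminus(\Sigma_1\cup\Sigma_2\cup\Sigma_3).$$

**Theorem 4.1.** *For each compact $K\subset\mathscr U_k$ there is $c>0$ such that the following hold for all $w=(\tau,u)\in T\times K$.*

(i) *For every $\epsilon\ge0$, the set $Sol_\epsilon(w)$ is covered by $k+1$ closed balls of radius $c\epsilon^{1/\mu}$.*

(ii) *If $x(\cdot)$ is a continuous selection of $Sol(\tau,\cdot)$ on a segment $[u,u']$, then $\|x(u')-x(u)\|\le c\|u'-u\|^{1/(\mu-1)}$.*

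*Moreover, for each $w=(\tau,u)\in T\times\mathscr U_k$:*

(iii) *$Sol(w)$ is a finite set $\{a_1,\dots,a_m\}$, and there are odd positive integers $q_i$ with $\sum_i q_i\le k+1$ and $c_w>0$ such that*
$$F_w(x)-\phi(w)\ge c_w\min_i\|x-a_i\|^{q_i+1}\qquad\text{for all } x\in S_\tau.$$

(iv) *$Sol(\tau,\cdot)$ is Hölder stable of degree $1/(\mu-1)$ at $u$.*

*Proof.* (i) We may assume that $\epsilon\le1$, since $S_\tau\subset R\mathbb B$. Put

$$E:=\{x\in Sol_\epsilon(w)\mid r_w(x)\le2\epsilon^{(k+1)/\mu}\}.$$

We claim that each $x\in Sol_\epsilon(w)$ lies within $C\epsilon^{1/\mu}$ of $E$, with $C$ depending only on $K$. This is clear for $\epsilon=0$.

If $k$ is odd, the component of $Sol_\epsilon(w)$ through $x$ contains a local minimizer of $F_w$, by Lemma 2.2(i). This point belongs to $E$, and Lemma 4.1 proves the claim.

If $k$ is even, then $\mu=k+2$, and we argue as in Ekeland's principle [10]. Put $\lambda:=\epsilon^{1/\mu}$ and let $x'$ minimize $F_w+\lambda^k\|\cdot-x\|^2$ on $S_\tau$. Comparison with $x$ gives $x'\in Sol_\epsilon(w)$ and $\|x'-x\|\le\lambda$. Also $-2\lambda^k(x'-x)\in\hat\partial F_w(x')$, so $x'\in E$.

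The values of $F_w$ on $E$ differ by at most $\epsilon\le\epsilon^{(k+1)/\mu}$. By Theorem 3.1 there is $C'$, depending only on $K$, such that $E$ contains no $k+2$ points with mutual distances greater than $C'\epsilon^{1/\mu}$. A maximal subset of $E$ with such distances provides the centers of the required balls.

(ii) Let $\delta$ be the diameter of the connected set $A:=x([u,u'])$. By (4), $A\subset Sol_\epsilon(w)$ with $\epsilon=L\|u'-u\|\delta$. A connected set covered by $k+1$ balls of radius $\rho$ has diameter at most $2(k+1)\rho$. So (i) gives $\delta^\mu\le C\|u'-u\|\delta$.

(iii) By (i), $Sol(w)$ has $m\le k+1$ points, and the components of $Sol_\epsilon(w)$ have diameter $O(\epsilon^{1/\mu})$. Apply Lemma 2.2(ii) to $F_w-\phi(w)$, with $\epsilon=F_w(x)-\phi(w)$ when this number is small. Since $S_\tau$ is bounded, we get $c'_w>0$ with

$$F_w(x)-\phi(w)\ge c_w'\operatorname{dist}(x,Sol(w))^\mu\qquad\text{for all } x\in S_\tau. \tag{8}$$

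Let $q_i$ be the least odd positive integer such that $F_w(x)-\phi(w)$ dominates a positive multiple of $\|x-a_i\|^{q_i+1}$ near $a_i$. By (8), $q_i\le\mu-1\le k+1$. The inequality in (iii) follows by compactness, and it remains to bound $\sum_i q_i$.

If $q_i>1$, there are points $x_\nu\to a_i$ of $S_\tau\setminus\{a_i\}$ with $F_w(x_\nu)-\phi(w)=o(\|x_\nu-a_i\|^{q_i-1})$. We may assume that $(x_\nu-a_i)/\|x_\nu-a_i\|$ tends to a unit vector $\xi_i$. There are at most $(k+1)^2$ vectors $\xi_i$ and $a_i-a_j$ with $i<j$, so some $\ell\in\mathcal L$ annihilates none of them.

The points $s_i:=\ell(a_i)$ are then distinct zeros of $g=\psi_w-\phi(w)$. If $q_i>1$, the quotient $g(s)/|s-s_i|^{q_i-1}$ tends to zero along the sequence $\ell(x_\nu)$, which approaches $s_i$ from one side. By (S1) and (S2), the quotient is defined and tends to zero on that side. Since $w$ is not $\ell$-degenerate, $\sum_i q_i\le k+1$.

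(iv) Combine (8) with (4), taking for $a$ a point of $Sol(w)$ nearest to $x$. □

## 5. The optimal value function

In this section $\tau$ is fixed and omitted from the notation. The function $\phi$ is concave. Following [14], we call it *semismooth of degree $H$ at $u$* if it is directionally differentiable at $u$ and
$$\phi(u+h)-\phi(u)-\langle\nabla\phi(u+h),h\rangle=O(\|h\|^{1+H})$$
as $h\to0$ with $\phi$ differentiable at $u+h$.

**Theorem 5.1.** *For each $u\in\mathscr U_k$ the following hold.*

(i) *$\phi(u+h)=\phi(u)+\min_{a\in Sol(u)}f_h(a)+O(\|h\|^{\mu/(\mu-1)})$.*

(ii) *$\phi$ is semismooth of degree $1/(\mu-1)$ at $u$.*

*Proof.* Take $x\in Sol(u+h)$ and a nearest point $a\in Sol(u)$. The two numbers

$$\phi(u)+f_h(a)-\phi(u+h)\qquad\text{and}\qquad\phi(u+h)-\phi(u)-f_h(x)$$

are nonnegative. Their sum is $f_h(a)-f_h(x)\le L\|h\|\,\|x-a\|$, which is $O(\|h\|^{\mu/(\mu-1)})$ by Theorem 4.1(iv).

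(i) The first number stays nonnegative, and does not increase, when $f_h(a)$ is replaced by its minimum over $Sol(u)$.

(ii) Directional differentiability follows from (i). The affine function $u'\mapsto F_\tau(x)+f_{u'}(x)$ majorizes $\phi$ and touches it at $u+h$. So $\langle\nabla\phi(u+h),h\rangle=f_h(x)$ when the gradient exists, and the bound on the second number applies. □

## 6. The Karush-Kuhn-Tucker set-valued map

Suppose that the set $S$ in (1) is given by polynomial equations and inequalities, and let $KKT(u)$ be the set of Karush-Kuhn-Tucker points. Then $KKT(u)\subset Crit(u)$. Equality holds if $S$ is *regular*, that is, if the gradients of the active constraints are linearly independent at every point of $S$ [19, Theorem 6.14]. We therefore work with $Crit$.

The next lemma is a version of the quantitative Sard theorem; its idea comes from [21, 13, 5].

**Lemma 6.1.** *There is $b>0$ such that, for all $w\in T\times\mathbb R^N$ and $\epsilon\ge0$, the oscillation of $F_w$ on any connected set $A\subset Crit_\epsilon(w)$ is at most $b\,\epsilon\operatorname{diam}A$.*

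*Proof.* Fix $a\in A$, $\rho>\operatorname{diam}A$ and $\epsilon'>\epsilon$. Let $X$ be the set of $x\in S_\tau$ such that $\|x-a\|<\rho$ and $\hat\partial F_w(x)$ contains a vector of norm less than $\epsilon'$. The interval $F_w(A)$ lies in the closure of $Y:=F_w(X)$.

For $\xi\in Y$ choose $x(\xi)\in X$ with $F_w(x(\xi))=\xi$, semi-algebraically in $(w,a,\rho,\epsilon',\xi)$. By (S2), $Y$ is a union of at most $b_0$ points and open intervals on which $x(\cdot)$ is $C^1$ with monotone coordinates. The number $b_0$ does not depend on $(w,a,\rho,\epsilon')$.

On each such interval, (2) gives $1\le\epsilon'\sum_i|x_i'(\xi)|$, so its length is at most $2n\rho\epsilon'$. Hence $F_w(A)$ has length at most $2nb_0\rho\epsilon'$. Let $\rho\downarrow\operatorname{diam}A$ and $\epsilon'\downarrow\epsilon$. □

**Theorem 6.1.** *For each compact $K\subset\mathscr U_k$ there is $c>0$ such that the following hold for all $w=(\tau,u)\in T\times K$.*

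(i) *For every $\epsilon\ge0$, the set $Crit_\epsilon(w)$ has at most $c$ connected components, each of diameter at most $c\epsilon^{1/(k+1)}$.*

(ii) *If $x(\cdot)$ is a continuous selection of $Crit(\tau,\cdot)$ on a segment $[u,u']$, then $\|x(u')-x(u)\|\le c\|u'-u\|^{1/(k+1)}$.*

*Moreover, for each $w=(\tau,u)\in T\times\mathscr U_k$:*

(iii) *$Crit(w)$ is finite, and there is $c_w>0$ such that, for all $x\in S_\tau$,*
$$\operatorname{dist}(x,Crit(w))^{k+1}\le c_w\,r_w(x),\qquad \operatorname{dist}\big(F_w(x),F_w(Crit(w))\big)^{\frac{k+1}{k+2}}\le c_w\,r_w(x).$$

(iv) *$Crit(\tau,\cdot)$ is Hölder stable of degree $1/(k+1)$ at $u$.*

*Proof.* (i) The number of components is bounded by (S2). Let $A$ be a component, of diameter $\delta$, and let $x_0$ be an endpoint of a diameter. Since $A$ is connected, it contains points $x_j$ with $\|x_j-x_0\|=j\delta/(k+1)$ for $j=0,\dots,k+1$. Their mutual distances are at least $\delta/(k+1)$. By Lemma 6.1, their values differ by at most $2Rb\epsilon$. Now (5) gives $\delta^{k+1}\le C\epsilon$.

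(ii) By (3), $x([u,u'])$ is a connected subset of $Crit_\epsilon(w)$ with $\epsilon=L\|u'-u\|$. Apply (i).

(iii) Finiteness is the case $\epsilon=0$ of (i). Take $\epsilon_0$ from Lemma 2.2(ii) applied to $r_w$. If $\epsilon:=r_w(x)\le\epsilon_0$, the component of $Crit_\epsilon(w)$ through $x$ contains a critical point $a$. By (i) and Lemma 6.1,

$$\|x-a\|\le c\epsilon^{1/(k+1)},\qquad |F_w(x)-F_w(a)|\le bc\,\epsilon^{(k+2)/(k+1)}.$$

If $r_w(x)>\epsilon_0$, both inequalities in (iii) hold for large $c_w$, because their left sides are bounded on $S_\tau$.

(iv) Combine (3) with the first inequality in (iii). □

## 7. Generic properties in higher codimension

We can now state the main result.

**Theorem 7.1.** *Let $S\subset\mathbb R^n$ be a nonempty compact semi-algebraic set, let $0\le k\le d-1$, and put $\mu=2\lfloor k/2\rfloor+2$. There is an open semi-algebraic set $\mathscr U_k\subset\mathbb R^N$, whose complement has codimension at least $k+1$, on which problem (1) behaves as follows.*

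*For each compact $K\subset\mathscr U_k$ there is $c>0$ such that, for all $u\in K$ and $\epsilon\ge0$:*

(i) *The $\epsilon$-minimizers lie in $k+1$ balls of radius $c\epsilon^{1/\mu}$.*

(ii) *Every connected set of $\epsilon$-critical points has diameter at most $c\epsilon^{1/(k+1)}$.*

(iii) *On segments in $K$, continuous selections of $Sol$ and of $Crit$ are Hölder continuous with constant $c$ and exponents $1/(\mu-1)$ and $1/(k+1)$, respectively.*

*In addition, at each $u\in\mathscr U_k$:*

(iv) *The minimizers $a_1,\dots,a_m$ carry odd positive integers $q_i$ with $\sum_i q_i\le k+1$ such that $f_u(x)-\phi(u)\ge c_u\min_i\|x-a_i\|^{q_i+1}$ on $S$, for some $c_u>0$. In particular, the global growth condition (8) of order $\mu$ holds.*

(v) *$Sol$ is Hölder stable, and $\phi$ is semismooth, of degree $1/(\mu-1)$.*

(vi) *$Crit(u)$ is finite, the Łojasiewicz gradient inequality holds with exponent $(k+1)/(k+2)$ at each of its points, and $Crit$ is Hölder stable of degree $1/(k+1)$. If $S$ is regular, the same is true of $KKT$.*

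*For a family as in Section 2.3 with $\dim T=p\le k$, assertions (i)–(vi) hold for all the problems $\min_{S_\tau}(F_\tau+f_u)$, $\tau\in T$, on one open semi-algebraic set $\mathscr U_k$ whose complement has codimension at least $k+1-p$. Here the last sentence of (vi) is omitted. The constant $c$ in (i)–(iii) is independent of $\tau$.*

*Proof.* The set $\mathscr U_k$ of Section 4 is the complement of a thin set. Apply Theorems 4.1, 5.1 and 6.1. The gradient inequality is the second estimate of Theorem 6.1(iii), since near a critical point $a$ the critical value closest to $F_w(x)$ is $F_w(a)$. Problem (1) is the case $p=0$. □

The case $k=1$ already sharpens the quadratic growth assertion of [14, Theorem 6.1].

**Corollary 7.1.** *Let $S$ be a nonempty compact semi-algebraic set and let $d\ge2$. Outside a closed semi-algebraic set of codimension at least two, problem (1) has at most two minimizers and satisfies the global quadratic growth condition (8) with $\mu=2$, and $Sol$ is Hölder stable of degree one.*

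It remains to show that the exponents are the right ones.

**Theorem 7.2.** (i) *Let $S$ be any compact semi-algebraic set of positive dimension, and let $2\le m\le d$. There is a submanifold $M\subset\mathbb R^N$ of codimension $m-2$ at whose points $Crit$ is not Hölder stable of any degree greater than $1/(m-1)$. If $m$ is even, the same holds for $Sol$, and no growth condition of order less than $m$ holds at these points.*

(ii) *Let $n\ge2$, $k\le d-1$ and $S=\{(s,s^2,0,\dots,0)\mid |s|\le1\}$. Then the conclusions of (i) hold for $2\le m\le d+1$. Moreover, every tuple of odd positive integers $q_i$ with $\sum_i q_i\le k+1$ occurs, with exact growth orders $q_i+1$, on a set of parameters of codimension at most $k$.*

A set of codimension at most $k$ is not contained in one of codimension $k+1$. Taking $m=k+2$ and $m=\mu$, we see that the growth order $\mu$ and the degrees $1/(\mu-1)$ and $1/(k+1)$ cannot be improved. This holds for every $S$ of positive dimension when $k\le d-2$, and for the parabolic arc when $k=d-1$.

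*Proof of Theorem 7.2.* (i) Let $e:=\dim S$. After translating and permuting the coordinates, we may assume that near $0$ the set $S$ is an analytic graph $\chi(s,y)=(s,y,\gamma(s,y))$, with $(s,y)\in\mathbb R\times\mathbb R^{e-1}$ and $\gamma(0,0)=0$. Put

$$f_{u_0}(x):=x_1^m+\sum_{i=2}^e x_i^2+\vartheta\sum_{i>e}x_i^m,$$

where $\vartheta=1$ for even $m$ and $\vartheta=0$ for odd $m$.

At $(u_0,0,0)$, the function $f_u(\chi(s,y))$ has zero gradient and positive definite Hessian in $y$. So for $(u,s)$ near $(u_0,0)$ it has exactly one critical point $y(u,s)$ near $0$. This point is a local minimizer and depends analytically on $(u,s)$. Let $\Psi_u(s)$ be the corresponding value.

For odd $m$ we have $\Psi_{u_0}(s)=s^m$. For even $m$ we have $s^m\le\Psi_{u_0}(s)\le f_{u_0}(\chi(s,0))=O(s^m)$. In both cases $\Psi_{u_0}$ vanishes to order exactly $m$ at $0$, and $\Psi_{u_0}^{(m)}(0)>0$.

Adding $P(x_1)$ to $f_u$ adds $P$ to $\Psi_u$. Hence $(u,s)\mapsto(\Psi_u'(s),\dots,\Psi_u^{(m-1)}(s))$ is a submersion near $(u_0,0)$. Since $\Psi_u^{(m)}\ne0$, its zero set is the graph of a function $s(u)$ over a submanifold $M$ of codimension $m-2$. For $u\in M$ near $u_0$, the derivative $\Psi_u'(s)$ equals $(s-s(u))^{m-1}$ times a positive analytic function on a fixed neighborhood of $0$.

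The critical points of $f_u-\sigma x_1$ on $S$ near $0$ correspond to the solutions of $\Psi_u'(s)=\sigma$. For $\sigma=0$ the only solution is $s(u)$. For small $\sigma>0$ there is a solution with $s-s(u)\asymp\sigma^{1/(m-1)}$. This proves the assertion on $Crit$.

If $m$ is even, that solution is unique, and $0$ is the only minimizer of $f_{u_0}$ on $S$. The minimizers of nearby problems are then close to $0$, so they are the critical points just found. Finally, $\Psi_u(s)-\Psi_u(s(u))\asymp(s-s(u))^m$, which gives the assertion on growth.

(ii) Restriction to $S$ maps $\mathbb R^N$ linearly onto the polynomials in $s$ of degree at most $2d$. Let $q_1,\dots,q_j$ be positive integers with $\sum_i q_i\le d$, so that $\sum_i(q_i+1)\le2d$. Consider the polynomials of degree at most $2d$ of the form

$$\kappa+Q(s)\prod_{i=1}^j(s-s_i)^{q_i+1},\qquad \kappa\in\mathbb R,\quad -1<s_1<\dots<s_j<1,\quad Q>0\text{ on }[-1,1].$$

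Each has finitely many such representations, since $\kappa$ is one of its critical values. Counting parameters shows that they form a semi-algebraic set of codimension $\sum_i q_i-1$.

If all $q_i$ are odd, the $s_i$ are the minimizers, with exact growth orders $q_i+1$. For $j=1$ and $q_1=m-1$, the perturbation $-\sigma x_1$ acts as in (i), and we take for $M$ a cell of top dimension in the corresponding set of parameters. □

**Remark 7.1.** The restriction $k\le d-1$ is necessary. If $S$ is a segment, $f_u$ is constant on $S$ for $u$ in a subspace of codimension $d$, and then $Sol(u)$ is infinite.

For $n\ge2$, no exponents independent of $S$ exist in codimension $d$, even when the minimizer is unique. Take $S=\{(s,s^D,0,\dots,0)\mid 0\le s\le1\}$ with $D>d$. Suppose that the coefficients of $x_1,\dots,x_1^d$ in $f_u$ vanish, and that the coefficient of $x_2$ exceeds the sum of the absolute values of all the others. These parameters form a set of codimension $d$, and $f_u-f_u(0)\asymp s^D$ on $S$. The growth order is therefore $D$, which is arbitrary. The perturbation $-\sigma x_1$ moves the minimizer by an amount of order $\sigma^{1/(D-1)}$.
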